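# From Edge-Minimal to Nearly Edge-Minimum: The Approximation Threshold of Monotonic Proximity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic graphs underlie several graph-based algorithms for approximate nearest neighbor (ANN) search. Zhu and Zhang proved that the Monotonic Relative Neighborhood Graph (MRNG) is edge-minimal, meaning that none of its edges can be deleted. We study how close an efficient construction can come to the *minimum* number of edges in $\mathbb R^d$, and show that the answer is a factor $(1\pm o(1))d$. MRNG can miss the minimum by a factor $2^{\Omega(d)}$. For every fixed $d$, we build in subquadratic time an edge-minimal monotonic graph in which every degree is within a factor $d+1$ of its minimum. Under the Exponential Time Hypothesis (ETH), a factor $(1-\varepsilon)d$ requires a running time whose exponent is $2^{\Omega(d/\log d)}$.

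## 1 Introduction

Nearest neighbor search asks for the point of a dataset $S\subseteq\mathbb R^d$ closest to a query. Graph-based methods store $S$ as a directed graph and walk greedily toward the query. On a *monotonic* graph, the walk finds every point of $S$ from every starting node. Edges cost both memory and search time, so we want monotonic graphs with few edges.

Zhu and Zhang [1, Lemma 4] proved that MRNG is a uniquely defined edge-minimal monotonic graph. This compares MRNG only with its own subgraphs. We compare with all monotonic graphs on the dataset, and obtain the following results.

- MRNG can have $2^{\Omega(d)}$ times as many edges as necessary (Theorem 2).
- For fixed $d$, a deterministic $O(n^{2-1/(d+2)})$-time algorithm builds a monotonic graph that is edge-minimal and also within a factor $d+1$ of the minimum degree at every node (Theorem 3).
- Under ETH, this factor is optimal, including its leading constant. This holds even if only the total number of edges is counted and all distances are distinct (Theorem 4).

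Section 2 reviews earlier work. Section 3 compares MRNG with the minimum. Section 4 gives the construction, and Section 5 gives the lower bound, which is the main technical contribution. The longer proofs are in the appendix.

**Notations.** Let $n=|S|\ge2$ and $[m]=\{1,\dots,m\}$. We write $\delta$ for Euclidean distance and $N_{out}(x)$ for the out-neighborhood of $x$. Degree means out-degree. The set $lune(x,y)$ consists of the points at distance less than $\delta(x,y)$ from both $x$ and $y$.

## 2 Related Work

Monotonic graphs go back to Dearholt et al. [2]. Arya and Mount [3] and Fu et al. [4] build them with degree $2^{O(d)}$ in roughly quadratic time. Recent papers call them *navigable* graphs.

Khanna, Padaki and Waingarten [5] and Conway et al. [6] recast the minimization of edges as Set Cover. They obtain ratio $O(\log n)$ and show that $o(\log n)$ is NP-hard when the dimension is unrestricted. The first paper also shows that the MRNG pruning rule can lose a factor $\Omega(n/\log n)$ in dimension $\Theta(n)$. Chen and Zhang [7] reach ratio $(1+\varepsilon)(\ln n+1)$ in $O_\varepsilon(n^2\log^2n)$ time.

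In $\mathbb R^d$ the covering sets are halfspaces, so the algorithm of Brönnimann and Goodrich [8] gives ratio $O(d^2)$. To our knowledge, $O(\min\{\log n,d^2\})$ was the best ratio available in time $f(d)n^{O(1)}$.

Our algorithm combines four known ideas: reweighting [8], exhaustive search on a small sample [9], the counting behind Matoušek's fractional Helly theorem [10], and partition trees [11]. Our lower bound starts from Guruswami et al. [12] and uses a multi-prover system in the style of Feige [13]. It also borrows the moving-knife procedure [14], the product constructions for arithmetic Kakeya sets (see [15]), and the idea from [5] of letting many nodes share a covering instance.

## 3 Monotonicity and Edge-Minimum Graphs

### 3.1 Monotonicity as a covering condition

A directed graph on $S$ is *monotonic* if, for all $x,y\in S$, it has a path from $x$ to $y$ along which the distance to $y$ strictly decreases. Say that $z$ *covers* $y$ *at* $x$ if $\delta(z,y)<\delta(x,y)$. Let $\mathrm{opt}(x)$ be the least number of points of $S$ that cover $S\setminus\{x\}$ at $x$, and put $\mathrm{opt}(S)=\sum_x\mathrm{opt}(x)$. The following facts are standard.

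**Observation 1.** *A graph on $S$ is monotonic if and only if $N_{out}(x)$ covers $S\setminus\{x\}$ at every $x$. Hence the minimum number of edges is $\mathrm{opt}(S)$. Moreover, $\mathrm{opt}(x)\le3^d$.*

*Proof.* The first step of a monotonic path covers its target. Conversely, repeated covering steps reach the target.

For the bound, scan the other points by increasing distance from $x$, keeping each one that is not yet covered. Any two kept points subtend an angle of at least $60^\circ$ at $x$. Open balls of radius $1/2$ around their unit directions are therefore disjoint, and they lie in a ball of radius $3/2$. ∎

### 3.2 How far MRNG is from the minimum

The MRNG on $S$ has the edge $\overrightarrow{xy}$ exactly when no out-neighbor of $x$ lies in $lune(x,y)$. Its degrees are $2^{O(d)}$ when distances are distinct, so it is then within $2^{O(d)}$ of the minimum. An exponential loss does occur.

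**Theorem 2.** *For every sufficiently large $d$, some dataset $S\subseteq\mathbb R^d$ with distinct pairwise distances has an MRNG with at least $2^{\Omega(d)}\mathrm{opt}(S)$ edges.*

The proof is in Appendix A.2.

## 4 Building a Nearly Edge-Minimum Monotonic Graph

**Theorem 3.** *For every fixed $d$, a deterministic algorithm using $O(n^{2-1/(d+2)})$ arithmetic operations builds, on any dataset $S\subseteq\mathbb R^d$, an edge-minimal monotonic graph with*
$$|N_{out}(x)|\le(d+1)\,\mathrm{opt}(x)\qquad\text{for every }x\in S.$$

Put $\Delta=3^d$, $L=\lceil\log_2n\rceil+2$ and $N=(2\Delta)^dL^{d+1}+1$. We run the following procedure at each node. Its analysis is in Appendix A.1.

**Algorithm 1: select-neighbors$(S,x)$**

1. Give each $y\in U=S\setminus\{x\}$ the weight $w(y)=1$.
2. For $i=1,\dots,N$:
   - Find a small $R\subseteq U$ such that any set of at most $\Delta$ points of $U$ covering $R$ leaves weight at most $w(U)/N$ uncovered.
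   - Let $T_i\subseteq U$ be a smallest cover of $R$.
   - Double the weights of the points not covered by $T_i$.
3. Find indices $i_0,\dots,i_d$ such that $T_{i_0}\cup\dots\cup T_{i_d}$ covers $U$.
4. Return an inclusion-minimal cover contained in this union.

## 5 Optimality of the Factor $d$

Exhaustive search finds an edge-minimum monotonic graph in time $n^{3^d+O(1)}$. Improving the leading constant of Theorem 3 is almost as expensive. Write $\langle S\rangle$ for the bit length of $S$.

**Theorem 4.** *Assume ETH. For every $\varepsilon>0$ there is $c>0$ such that the following holds for every computable $f$. No deterministic algorithm running in time*
$$f(d)\,\langle S\rangle^{2^{cd/\log d}}$$
*returns a monotonic graph with at most $(1-\varepsilon)d\cdot\mathrm{opt}(S)$ edges for all sufficiently large $d$ and all datasets $S\subseteq\mathbb Q^d$ with distinct pairwise distances.*

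### 5.1 From halfspaces to monotonic graphs

A *hitting instance* consists of integer vectors $a_i$, called *candidates*, and integer vectors $b_j$, called *targets*. Candidate $a_i$ *hits* $b_j$ if $\langle a_i,b_j\rangle>0$. Let $\tau$ be the least number of candidates hitting all targets, or $\infty$ if this is impossible.

**Lemma 5.** *Take a hitting instance in dimension $D_0$ and integers $R\ge2$ and $D_1\ge18\ln R$. Put $d=D_0+D_1+11$. In time polynomial in the input length and $2^d$, one can construct an integer $Q$ and a dataset $S\subseteq\mathbb Q^d$ with distinct pairwise distances such that*
$$Q^2\min\{\tau,R\}\le\mathrm{opt}(S)\le Q^2(\tau+3^{10}).$$

The proof is in Appendix A.2.

### 5.2 A sharp gap for halfspaces

A 2-CSP has $k$ variables over an alphabet $\Sigma$ and constraints on pairs of variables.

**Theorem 6** ([12, Theorems 1.2 and 4.1]). *Under ETH there is $\varepsilon_0>0$ for which the following problem requires time $f(k)|\Sigma|^{k^{1-o(1)}}$, for every computable $f$. Given a 2-CSP with $O(k)$ constraints, decide whether it is satisfiable (the yes case) or every assignment violates at least an $\varepsilon_0$ fraction of the constraints (the no case).*

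**Lemma 7.** *Fix $\eta$ such that $1/\eta\ge100$ is an integer. For large $k$, such a 2-CSP can be converted in time $f(k)|\Sigma|^{\mathrm{polylog}\,k}$, with $f$ computable, into integers $D,K$ and a hitting instance of dimension $(1+4\eta)D+1$, such that:*

1. *$\eta D$ is an integer, $D,K\to\infty$ with $k$, $D/\log D=O(\log k)$, and $18\ln(DK)\le\eta D$;*
2. *in the yes case, $\tau\le K$;*
3. *in the no case, $\tau>(1-20\eta)DK$.*

The proof is in Appendices A.3 and A.4. The candidates come in $K$ groups, and a hitting set chooses a list from each group. A target cuts a line of possible answers into about $D$ intervals and assigns each interval to a group. A consistent answer always hits this target. Short lists with no popular answer miss some such target, because each interval can be assigned to a group whose list avoids it. The difficulty is to realize these targets by halfspaces using only $1+O(\eta)$ dimensions per interval.

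*Proof of Theorem 4.* Choose $\eta<\varepsilon/27$. Apply Lemma 7, and then Lemma 5 with $R=DK$ and $D_1=\eta D$. For large $k$ we have $D\le d\le(1+6\eta)D$.

In the yes case, $\mathrm{opt}(S)\le(1+\eta)KQ^2$. In the no case, $\mathrm{opt}(S)\ge(1-20\eta)DKQ^2$. These bounds differ by a factor of at least $(1-27\eta)d>(1-\varepsilon)d$, so the assumed algorithm distinguishes the two cases.

Since $d/\log d=O(\log k)$, a small enough $c$ gives $2^{cd/\log d}\le k^{1/3}$. For large $k$, the total time is then at most $f'(k)|\Sigma|^{\sqrt k}$ with $f'$ computable. This contradicts Theorem 6. ∎

## 6 Conclusion

Edge-minimality alone allows a loss exponential in the dimension. In fixed dimension the loss can be reduced to $d+1$ at every node in subquadratic time, and under ETH the leading constant is optimal. The hidden constant in our running time grows very quickly with $d$, so the algorithm is not a practical index. We leave open the best ratio achievable in time polynomial in both $n$ and $d$.

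## A Appendix

### A.1 Proof of Theorem 3

**The degree bound.** Each $T_i$ has size at most $\mathrm{opt}(x)\le\Delta$. The total weight never exceeds $n(1+1/N)^N<2^L$. Hence each point of $U$ is left uncovered in at most $L$ rounds.

The points covered at $x$ by a given $z$ form an open halfspace. Any $m$ open halfspaces in $\mathbb R^d$ induce at most $(m+1)^d$ membership patterns on a finite set: shift the boundaries slightly off the set and count cells. So the sets $\{i:T_i\text{ does not cover }y\}$, for $y\in U$, take at most $(2\Delta N)^d$ values.

The number of tuples $(i_0,\dots,i_d)$ that fail in Step 3 is therefore at most
$$(2\Delta N)^dL^{d+1}<N^{d+1}.$$
Thus Step 3 succeeds, with a cover of size at most $(d+1)\mathrm{opt}(x)$. By Observation 1, Step 4 makes the graph edge-minimal.

**The data structure.** Lift each point $p$ to $(p,\|p\|^2)\in\mathbb R^D$, where $D=d+1$. For fixed $x$, the expression $\delta(x,y)^2-\delta(z,y)^2$ is affine in the lift of $y$ when $z$ is fixed, and affine in the lift of $z$ when $y$ is fixed. Call these functions *tests*. We always include the further test $\delta(x,\cdot)^2$, which isolates $x$.

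Matoušek's partition theorem [11] gives a constant $C=C(D)$ with the following property. For fixed $r$, any $M>r$ points can be split deterministically, in $O(M)$ time, into at most $r$ classes of size at most $4M/r$. Each class lies in a relatively open simplex, and every hyperplane crosses (meets without containing) at most $Cr^{1-1/D}$ of these simplices.

Apply this recursively to obtain a tree, splitting sets of at most $r$ points into singletons. A node is *crossed* by a test if it is the root, or if its parent is crossed and the zero set of the test crosses its simplex. The test has constant sign on every other node. At depth $j$ there are at most $(Cr^{1-1/D})^j$ crossed nodes, each holding at most a $(4/r)^j$ fraction of the points.

Put $\alpha=1-1/(d+3/2)$. For a large enough constant $r$ we obtain two properties, where $\tilde O$ hides powers of $\log n$ depending on $d$.

- **(a)** Given $\tilde O(1)$ tests, we can partition $S$ in time $\tilde O(n^\alpha)$ into $\tilde O(n^\alpha)$ nodes, called *blocks*, on each of which all the tests have constant sign.
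- **(b)** Descending $j$ levels from any node $B$ splits it into at most $r^j$ *pieces*. For any test, the pieces on which its sign is not constant hold at most $2^{-j}|B|$ points.

**Finding $R$.** Apply (a) to the tests of the points in $T_1,\dots,T_{i-1}$, and discard the block $\{x\}$. The weight is constant on each block. Split each block by (b) with $j=\lceil\log_2(3\Delta N)\rceil$. Choose one representative from each piece and give it the weight of that piece.

Sort the representatives into at most $L$ classes, with weights within a factor two in each class. Build a tree on each class, split its root by (b), and put one point of each piece into $R$. Then $|R|\le Lr^j=\tilde O(1)$.

Suppose $T$ covers $R$ and $|T|\le\Delta$. An uncovered representative lies in a second-stage piece on which some test of $T$ has nonconstant sign. Such representatives weigh at most $2\Delta2^{-j}w(U)$ in total. An uncovered point whose representative is covered lies in a first-stage piece of the same kind. Such points weigh at most $\Delta2^{-j}w(U)$. The uncovered weight is thus at most $w(U)/N$.

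**The remaining steps.** Apply (a) to the tests of the points of $R$. Keep one point of $U$ for each distinct subset of $R$ that is covered by a single point. At most $(|R|+1)^{d+1}$ points are kept, so exhaustive search finds $T_i$ in time $\tilde O(1)$.

For Steps 3 and 4, apply (a) to the tests of all the $T_i$ and check coverage on one point per block. The total time for all nodes is $\tilde O(n^{1+\alpha})=O(n^{2-1/(d+2)})$. ∎

### A.2 Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Let there be $M$ candidates and $M'$ targets, and put $Q=3^d(M+M'R(R+1))$. Greedily choose $c_1,\dots,c_R\in\{\pm1\}^{D_1}$ at pairwise Hamming distance at least $D_1/3$. This is possible because, by Hoeffding's inequality, each word excludes at most an $e^{-D_1/18}$ fraction of the cube.

For $\alpha,\beta\in[Q]$, $t\in[R]$ and $s\in[(R+1)Q]$, put $\xi_{\alpha\beta}=(\alpha,\beta,1)^{\otimes2}$ and $\zeta_{ts}=(t,1,-s)^{\otimes2}$. Their inner product is $(\alpha t+\beta-s)^2$. Let $\Lambda$ be an integer at least $100$ times the norm of every $a_i,b_j,\xi_{\alpha\beta},\zeta_{ts}$. In $\mathbb Z^{D_0}\times\mathbb Z^9\times\mathbb Z\times\mathbb Z^{D_1}$, take the points
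$$x_{\alpha\beta}=(0,\xi_{\alpha\beta},0,0),\qquad z_i=(a_i,0,\Lambda,0),\qquad y_{jts}=\Lambda^2(b_j,-\zeta_{ts},0,\Lambda c_t).$$

List them with the $x$-points first, and append the coordinate $2^{-l}$ to the $l$-th point. This gives $S$. The squared distances increase by distinct numbers in $(0,1)$. So all distances become distinct, and all strict inequalities between them are preserved. We argue with strict inequalities among the integer points.

For $y=y_{jts}$,
$$\delta(x_{\alpha\beta},y)^2-\|y\|^2=\|\xi_{\alpha\beta}\|^2+2\Lambda^2(\alpha t+\beta-s)^2,$$
$$\delta(z_i,y)^2-\|y\|^2=\|a_i\|^2+\Lambda^2-2\Lambda^2\langle a_i,b_j\rangle.$$
The first quantity lies in $(0,\Lambda^2)$ if $\alpha t+\beta=s$, and exceeds $2\Lambda^2$ otherwise. The second is negative if $a_i$ hits $b_j$, and at least $\Lambda^2$ otherwise. Also $\delta(x_{\alpha\beta},y)<1.1\Lambda^3\sqrt{D_1}$, while $y$-points with different $t$ are at distance at least $(2/\sqrt3)\Lambda^3\sqrt{D_1}$.

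Fix $x=x_{\alpha\beta}$. At $x$, the $z$-points of a hitting set cover all $y$-points, and any one $z$-point covers all $z$-points. By Observation 1 in $\mathbb R^9$, at most $3^9$ points cover the other $x$-points. The $y$-points and $z$-points together need at most $Q^2$ edges, again by Observation 1. This proves the upper bound.

Now take a cover at $x$ whose $z$-points fail to hit some $b_j$. For each $t\in[R]$, the point $y_{j,t,\alpha t+\beta}$ must be covered either by a $y$-point with the same $t$, or by some $x_{\alpha'\beta'}\ne x$ with $\alpha't+\beta'=\alpha t+\beta$. Each such point serves only one $t$, so the cover has at least $R$ points. Hence $\mathrm{opt}(x)\ge\min\{\tau,R\}$ for all $Q^2$ choices of $x$. ∎

*Proof of Theorem 2.* Use this construction with $D_0=1$, $a_1=-1$, $a_2=2$, $b_1=1$, $D_1=d-12$ and $R=\lfloor e^{D_1/18}\rfloor$. Then $\tau=1$, so $\mathrm{opt}(S)=O(Q^2)$.

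Fix an $x$-point $x$. We have $z_1\in lune(x,z_2)$. If $\overrightarrow{xz_1}$ is an MRNG edge, then $\overrightarrow{xz_2}$ is not.

Otherwise $x$ has an out-neighbor $x'\in lune(x,z_1)$, which must be an $x$-point. Both $z_1$ and $z_2$ rank the $x$-points by $\|\xi\|$, with ties broken by the appended coordinate. Hence $x'\in lune(x,z_2)$, and again $\overrightarrow{xz_2}$ is not an edge.

Since MRNG is monotonic, the last paragraph of the previous proof shows that $x$ has degree at least $R$. So MRNG has at least $RQ^2$ edges. ∎

### A.3 Spending one coordinate per interval

This lemma is the geometric core of Lemma 7. Its parameters do not depend on the number $M$ in the statement.

**Lemma 8.** *Let $r=1/\eta\ge100$ be an integer. For every sufficiently large multiple $J$ of $r$, there is $W$ with the following property. Call the pairs $(\sigma,\kappa)\in\mathcal M=\{\pm1\}^J\times[W]^J$ members.*

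*Let $V=\{0,2,\dots,M\}$, and let $I$ be a union of at most $\eta J$ intervals of $V$. Let $A(\sigma,\kappa)\subseteq I$ be pairwise disjoint sets of average size at most $(1-7\eta)J$. Then there are $\kappa^*\in[W]^J$, integers $Y_1,\dots,Y_J$ with $|Y_b|\le J(M+1)$, and at most $2\eta J$ chosen members with sets $I(\sigma,\kappa)\subseteq I\setminus A(\sigma,\kappa)$ whose union is $I$, such that every chosen member satisfies:*

1. *$\kappa\le\kappa^*$ coordinatewise, and its active set $\{b:\kappa_b=\kappa_b^*\}$ is nonempty;*
2. *for $t\in V$, every $b$ maximizing $Y_b+bt$ over the active set has $\sigma_b=+1$ if $t\in I(\sigma,\kappa)$, and $\sigma_b=-1$ otherwise.*

*Proof.* Put $\gamma=2^{-2r^2}/(2r)$. A *subgrid of side $w$* is a product of $J$ sets of size $w$. We use two known results, valid for fixed $J,w$ and sufficiently large $W$.

- A subset of $[W]^J$ of fixed positive density contains a subgrid of side $w$ [16].
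- Every injective function $[W]^J\to\mathbb R$ is lexicographically monotone on some subgrid of side $w$ [17]. In particular it has a *leading coordinate* $b$ there: either $\kappa_b<\kappa'_b$ always implies a smaller value at $\kappa$ than at $\kappa'$, or it always implies a larger one.

**Step 1: passing to a subgrid.** By Markov's inequality, for at least an $\eta$ fraction of the $\kappa$, the average of $|A(\sigma,\kappa)|$ over $\sigma$ is at most $(1-6\eta)J$. For these $\kappa$, the vector $(|A(\sigma,\kappa)|)_\sigma$ takes a number of values bounded in terms of $J$. By the first result, we may pass to a large subgrid of such $\kappa$ on which this vector is constant.

Write $A(\sigma,\kappa)=\{t_1(\sigma,\kappa)<t_2(\sigma,\kappa)<\cdots\}$. There are at most $J2^J$ functions $t_l(\sigma,\cdot)$, and each is injective by disjointness. Apply the second result to each in turn. We obtain a subgrid of side $w+2$ on which all of them have leading coordinates, where $w-1\ge4rJ2^J/\gamma$.

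Delete the least and greatest value in each coordinate, and call the remaining subgrid $\Gamma$. Let $\kappa^*$ be its greatest point. Let $\mu$ be the uniform distribution on members with $\kappa\in\Gamma$ and $\kappa_b<\kappa_b^*$ for all $b$.

**Step 2: each cut is sensitive to one coordinate.** A *cut* is an odd integer. Fix $\sigma$ and a cut $c$. Call $l$ *split* if $t_l(\sigma,\cdot)$ takes values on both sides of $c$ on $\Gamma$.

All split indices have the same leading coordinate. To see this, suppose $l<l'$ are split and have different leading coordinates. One of the deleted values in the first coordinate forces $t_l>c$, and one in the second forces $t_{l'}<c$. Using both contradicts $t_l<t_{l'}$. Denote the common coordinate by $b(\sigma,c)$, chosen arbitrarily if no index is split.

For each split $l$, there is at most one value of $\kappa_{b(\sigma,c)}$ that does not determine on which side of $c$ the point $t_l$ lies. Call these values *critical*. There are at most $J2^J$ of them. If $\kappa_{b(\sigma,c)}$ is not critical, then changing other coordinates of $\kappa$ within $\Gamma$ moves no $t_l$ across $c$.

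**Step 3: cells and bundles.** The *load* of a value $t$ is $\Pr_\mu[t\in A(\sigma,\kappa)]$. It is at most $2^{-J}\le\eta$, and the total load is at most $(1-6\eta)J$.

Split each maximal interval of $I$ greedily into *cells* of load at most $1-\eta$. All cells but the last in each interval have load at least $1-2\eta$, so there are at most $(1-3\eta)J$ cells. Each cell is avoided by $A(\sigma,\kappa)$ with $\mu$-probability at least $\eta$.

Among any $2r^2$ cells, the expected number avoided is at least $2r$. So at least $r$ are avoided with probability at least $1/(2r)$. Hence some particular $r$ of them are simultaneously avoided with probability at least $\gamma$. Call these a *bundle*. Repeating, we place all but at most $2r^2$ cells into at most $\eta J$ disjoint bundles.

A *pattern* is a set of at most $3r$ coordinates with prescribed signs. It is *realized* for a set of cells if some member with $\kappa\in\Gamma$ has exactly this active set, has the prescribed signs on it, and has $A(\sigma,\kappa)$ disjoint from the cells.

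**Claim 9.** *There is $C$, depending only on $\eta$, such that for any bundle or single cell, any $C$ patterns on disjoint coordinate sets include a realized one.*

*Proof.* The cells are bounded by at most $2r$ cuts. By the choice of $w$, with $\mu$-probability at least $\gamma/2$ a member avoids the cells and is not critical for any of these cuts.

Its sign vector matches the patterns independently, each with probability at least $2^{-3r}$. For large $C$, the probability of at most $2r$ matches is below $\gamma/2$. So some avoiding, noncritical member matches more than $2r$ patterns. One of these contains none of the coordinates $b(\sigma,c)$ of the cuts. Raise $\kappa$ to $\kappa^*$ on that pattern. By Step 2, the new member still avoids the cells. ∎

**Step 4: assigning coordinates.** Let $c_1<c_2<\cdots$ be the cuts bounding the cells. They divide the real line into at most $(1-2\eta)J+1$ *parts*, namely the cells and the gaps around them. For a shift $z\in\{0,\dots,\eta J-1\}$, assign coordinate $j+z$ to part $j$. The last $\eta J$ coordinates stay free.

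The pattern of a bundle has sign $+1$ on its cells and $-1$ on all other parts adjacent to them. Each shift of this pattern meets at most $9r^2$ of its shifts. By Claim 9, fewer than $9r^2C$ shifts are unrealized. There are at most $\eta J$ bundles, so some $z$ leaves at most $9r^2C$ of them unrealized. Fix this $z$. For each realized bundle, choose a realizing member and let $I(\sigma,\kappa)$ be the union of its cells.

Set $Y_{1+z}=0$ and $Y_{j+1+z}=Y_{j+z}-c_j$. For $t$ in part $j$, the sequence $Y_b+bt$ strictly increases up to $b=j+z$ and strictly decreases afterward. If $j+z$ is active, it is the unique maximizer. If it is not, every maximizer is the nearest active coordinate on one side of it. That coordinate has sign $-1$, because both neighbors of a positive coordinate are active. This proves property 2.

At most $C'=2r^2+9r^3C$ cells remain. For large $J$, the free coordinates contain $C+C'$ disjoint consecutive triples. By Claim 9, each remaining cell in turn has an unused triple on which the pattern $(-,+,-)$ is realized. Choose a realizing member, and define $Y$ on the triple from the cell's two cuts as above.

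Set all other $Y_b$ to zero. We have chosen at most $\eta J+C'\le2\eta J$ members. ∎

### A.4 Proof of Lemma 7

Fix $J\ge\eta^{-3}$, $W$ and $\mathcal M$ as in Lemma 8, and put $\rho=\eta/(2J|\mathcal M|^2)$. These are constants. For an integer $m$ chosen in Step 3, put
$$P=\lfloor(J+1/3)^m\rfloor,\qquad D=JP.$$

**Step 1: questions and answers.** We may assume that each constraint has a satisfying pair of values. Consider the game in which one player receives a random constraint and returns a satisfying pair, while the other receives a random variable of that constraint and must return the matching value. This is a projection game, and in the no case its value is at most $1-\varepsilon_0/2$.

By Rao's parallel repetition theorem [18], its $h$-fold repetition then has value at most $\theta^h$, where $\theta<1$ depends only on $\varepsilon_0$. Fix $\ell$ with
$$\frac{1+J\theta^\ell}{J+1}\le\frac1{J+2/3}.$$

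A *seed* $u$ is an array indexed by $[m]\times\{0,\dots,J\}\times[\ell]$. Each entry is a constraint together with one of its variables. A *label* of $u$ gives each entry a satisfying pair for its constraint.

For $\omega\in\{0,\dots,J\}^m$, the *question* $v_\omega(u)$ shows only the constraint in the entries $(j,\omega_j,\cdot)$, and only the variable in all other entries. A label $a$ answers it with the corresponding pairs and single values.

The part of the answer in the entries $(j,\cdot,\cdot)$ depends on $\omega$ only through $i=\omega_j$. Read this string in base $|\Sigma|$ as an integer below $N=|\Sigma|^{2(J+1)\ell}$, multiply it by $2N^{j-1}$, and call the result $e_{j,i}(a)$. Then
$$\pi_\omega(a)=\sum_{j=1}^m e_{j,\omega_j}(a)$$
encodes the answer injectively in $V=\{0,2,\dots,M\}$, where $M=2N^m$.

Suppose each seed $u$ has a list $L_u$ of labels. Call $t\in V$ *popular* for $(\omega,v)$ if
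$$\Pr_u[t\in\pi_\omega(L_u)\mid v_\omega(u)=v]>\rho.$$

**Claim 10.** *In the no case, for uniform $\omega$ and $u$, the probability that $(\omega,v_\omega(u))$ has a popular value is at most $\rho^{-1}\big(\mathbb E|L_u|\,(J+2/3)^{-m}\big)^{1/2}$.*

*Proof.* Call this probability $\beta$. Prescribe a value for each $(\omega,v)$, popular whenever possible. Let $Z(u)$ count the $\omega$ for which some label in $L_u$ gives the prescribed value. Then $\mathbb EZ\ge\rho\beta(J+1)^m$.

Let $C(u)$ count the ordered pairs $(\omega,\omega')$ for which a single label of $u$ gives both prescribed values. Grouping the $\omega$ by a witnessing label shows that $Z(u)^2\le|L_u|C(u)$.

If $\omega,\omega'$ differ in $h$ places, there are $h\ell$ entries in which $\omega$ sees the constraint and $\omega'$ sees the variable. Fix all other entries. The prescribed values then define strategies for the $h\ell$-fold game, and these win whenever the pair is counted. Hence $\mathbb EC\le(J+1)^m(1+J\theta^\ell)^m$. The claim follows from $(\mathbb EZ)^2\le\mathbb E|L_u|\cdot\mathbb EC$. ∎

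**Step 2: many questions from few functions.** For $b\in[J]$, define functions of labels by
$$x_\omega=\sum_{j=1}^m\omega_j(e_{j,0}-e_{j,\omega_j}),\qquad\varphi_{b,\omega}=x_\omega+b\,\pi_\omega.$$
The $j$-th summand of $\varphi_{b,\omega}$ equals $b\,e_{j,0}$ both when $\omega_j=0$ and when $\omega_j=b$. So $\varphi_{b,\omega}$ is unchanged if every letter $b$ of $\omega$ is replaced by $0$.

For each $b$, only $J^m$ words can result. Number them, and let $i(b,\omega)\in[J^m]$ be the number of the word obtained from $\omega$. We obtain functions $\varphi_f$, indexed by $f\in F=[J]\times[J^m]$, with
$$\varphi_{(b,i(b,\omega))}(a)=x_\omega(a)+b\,\pi_\omega(a).\tag{1}$$

**Step 3: the instance.** Let $W'=\lceil2|F|W/\eta\rceil$, so that $(1+W/W')^{|F|}\le1+\eta$. A *layout* is a triple
$$\lambda=(p,\sigma,\kappa)\in\mathbb Z_P\times\{\pm1\}^F\times[W'+W]^F.$$
We call the entries of $\kappa$ *keys*. A *group* is a pair $(u,\lambda)$. Let $K$ be the number of groups, and number them by $g\in[K]$.

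There are $D$ *main coordinates*, indexed by $[J]\times\mathbb Z_P$. A layout places $f=(b,i)$ at coordinate $(b,i+p)$. This placement is injective because $J^m\le P$. Put $B=2D$, and let $H$ be an integer greater than $2(\max|\varphi_f|+J(M+1))$.

There is one candidate for each group $g=(u,\lambda)$ and each label $a$ of $u$. At the place of each $f\in F$ it has the entry
$$\sigma_fB^{H\kappa_f+\varphi_f(a)}.$$
Its other main coordinates are zero. It has the further coordinates $1,g,\dots,g^{4\eta D}$.

A target is specified by:

- a pair $(\omega,v)$;
- a set $\mathcal G$ of at most $2\eta D$ groups, all with $v_\omega(u)=v$;
- for each main coordinate $\beta$, a key $\kappa^\circ_\beta\in[W'+W]$ and an integer $Y_\beta$ with $|Y_\beta|\le J(M+1)$.

Its main entries are $B^{Y_\beta-H\kappa^\circ_\beta}$. Its further entries are the coefficients of the polynomial $-\Omega\prod_{g'\in\mathcal G}(g-g')^2$, where $\Omega$ exceeds the absolute value of every inner product on the main coordinates. Thus candidates outside $\mathcal G$ never hit it, and for candidates in $\mathcal G$ the main coordinates decide.

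We keep the target only if, for every $t\in V$, there is a group in $\mathcal G$ all of whose labels with $\pi_\omega(a)=t$ hit it. Finally, we scale all vectors by a power of $B$ to make them integral.

In the yes case, take from each group the label given by a satisfying assignment. All groups of $\mathcal G$ then give the same answer, so every kept target is hit. Hence $\tau\le K$.

Let $m$ be the least positive integer with $P\ge Am\ln k$, for a large constant $A$. Then $m\to\infty$ and $m=\Theta(\log D)$, and minimality gives $D/\log D=O(\log k)$. There are $k^{O(m)}$ seeds, and the logarithm of the number of layouts is $O(mJ^m)=o(D)$. So $18\ln(DK)\le\eta D$ for large $A$ and $k$. All candidates and targets can be listed and checked in time $f(k)|\Sigma|^{O(mD)}$, and $mD=\mathrm{polylog}\,k$. This proves parts 1 and 2.

For part 3, suppose that in the no case some hitting set has size at most $(1-20\eta)DK$. It gives each group a list $L_{u,\lambda}$, of average size at most $(1-20\eta)D$. We construct a kept target that it misses.

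**Step 4: choosing a question.** Choose uniformly and independently a word $\omega$, a seed $u_0$, signs $\sigma^0\in\{\pm1\}^F$, and a base key $O_\beta\in[W']$ for each main coordinate. Put $v=v_\omega(u_0)$.

For $p\in\mathbb Z_P$, *window* $p$ consists of the coordinates $(b,i(b,\omega)+p)$ with $b\in[J]$. The $P$ windows partition the main coordinates.

For each $p$ and each member $(\sigma',\kappa')\in\mathcal M$, define a layout with shift $p$ as follows. Start by giving each $f$ the sign $\sigma^0_f$ and the base key of its place. Then, for each $f=(b,i(b,\omega))$, replace the sign by $\sigma'_b$ and add $\kappa'_b$ to the key.

Condition on $\omega$, and take $p$ and the member uniformly at random. The resulting layout is independent of $v$. By the choice of $W'$, its distribution is pointwise at most $1+\eta$ times the uniform distribution.

Call $p$ *spoiled* if, for one of its $|\mathcal M|$ layouts $\lambda$, the lists $(L_{u,\lambda})_u$ have a popular value for $(\omega,v)$. By Claim 10 and Jensen's inequality, the expected fraction of spoiled $p$ is at most
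$$(1+\eta)|\mathcal M|\rho^{-1}\big(D(J+2/3)^{-m}\big)^{1/2}=o(1).$$

Let $\nu_p(t)$ be the average, over the layouts of $p$, of $\Pr_u[t\in\pi_\omega(L_{u,\lambda})\mid v_\omega(u)=v]$. Put $s_p=\nu_p(V)$. The expected average of the $s_p$ is at most $(1+\eta)(1-20\eta)D$. By Markov's inequality, for large $k$ we can fix the random choices so that at most $\eta P$ windows are spoiled and
$$\sum_ps_p\le(1+\eta)^2(1-20\eta)DP\le(1-18\eta)JP^2.$$

**Step 5: dividing $V$ among the windows.** Put $Q=P/\eta$. Give each unspoiled $p$ a number of *turns* equal to
$$c_p=\left\lfloor\frac{(1-8\eta)J}{s_p/Q+1/\eta}\right\rfloor\le\eta J.$$
Since $J\ge\eta^{-3}$, the denominators sum to at most $\eta(1-17\eta)JP$. By the Cauchy–Schwarz inequality,
$$\sum_pc_p\ge Q\left(\frac{(1-8\eta)(1-\eta)^2}{1-17\eta}-\eta\right)\ge Q.$$

Let $q_p(j)$ be the least $t\in V$ with $\nu_p([0,t])\ge js_p/Q$, and put $z_0=-1$. For $j=1,\dots,Q-1$, choose, among the windows with a turn left, one maximizing $q_p(j)$. It spends a turn, sets $z_j=q_p(j)$, and takes the possibly empty interval $(z_{j-1},z_j]$. Any window with a turn left takes $(z_{Q-1},M]$. These intervals cover $V$.

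A window taking interval $j>1$ was available at step $j-1$, so $z_{j-1}\ge q_p(j-1)$. Therefore every interval has measure at most $s_p/Q+1$ for the window $p$ taking it. Let $I_p\subseteq V$ be the union of the intervals taken by $p$. It is a union of at most $\eta J$ intervals, and $\nu_p(I_p)\le(1-8\eta)J$.

**Step 6: the missed target.** Fix an unspoiled $p$. For each member, independently draw a seed $u$ conditioned on $v_\omega(u)=v$. Together with the member's layout $\lambda$, this defines a group and the set
$$A(\sigma',\kappa')=\pi_\omega(L_{u,\lambda})\cap I_p.$$

By Markov's inequality, these sets have average size at most $(1-7\eta)J$ with probability at least $\eta$. No value is popular, so the probability that some two of them intersect is at most $\rho J|\mathcal M|^2=\eta/2$. Fix seeds for which the sets are disjoint and have this average size.

Apply Lemma 8 to obtain $\kappa^*$, $Y$ and the chosen members. On the $b$-th coordinate $\beta$ of window $p$, set $\kappa^\circ_\beta=O_\beta+\kappa_b^*$ and $Y_\beta=Y_b$. On spoiled windows, set $\kappa^\circ_\beta=O_\beta+1$ and $Y_\beta=0$. Let $\mathcal G$ consist of the groups of all chosen members of all windows. Then $|\mathcal G|\le2\eta D$.

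Consider a label $a$ of a chosen member of window $p$. Its inner product with this target is a sum of at most $D$ signed integer powers of $B=2D$. By (1), an active coordinate $b$ contributes the exponent
$$x_\omega(a)+Y_b+b\,\pi_\omega(a)>-H/2.$$
In every other nonzero term, inside or outside the window, the candidate's key is smaller than the target's. Its exponent is therefore below $-H/2$.

By property 2 of Lemma 8, all terms of greatest exponent have the same sign, and they determine the sign of the sum. Hence $a$ hits the target if and only if $\pi_\omega(a)\in I(\sigma',\kappa')$.

Over all windows, the sets $I(\sigma',\kappa')$ cover $V$, so the target is kept. Each of them lies in its $I_p$ and avoids the corresponding $A(\sigma',\kappa')$, so no listed label hits the target. This contradiction proves part 3. ∎
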